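# The Power of the Logarithm in Multiclass U-Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting over $K$ classes when the forecasts must have low regret under every bounded proper loss. Luo, Senapati and Sharan (2024) showed that the optimal *pseudo* U-calibration error is $\Theta(\sqrt{KT})$. They left open the optimal *actual* U-calibration error, for which the worst loss is chosen after the forecaster's randomness is realized. For every fixed $K\ge4$, we determine this error against oblivious adversaries up to a power of $\log\log T$: it is
$$\sqrt T\,(\log T)^{\frac12-\frac1K}.$$
The lower bound also holds for $K=3$, so the two errors have different orders as soon as there are three classes. The upper bound combines a rounding scheme that needs few distinct forecasts with a balancing lemma for randomly assigned perturbations. The lower bound builds a proper loss from the forecaster's own predictions through an ascending auction.

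## 1 Introduction

We consider sequential prediction of an outcome with $K$ possible values. In round $t=1,\dots,T$, a forecaster announces a distribution $p_t\in\Delta_K$ and then sees an outcome $y_t\in\mathcal E=\{e_1,\dots,e_K\}$. Under a loss $\ell$, its regret is
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\inf_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$

Each user who best responds to the forecasts induces a proper loss, and the forecaster rarely knows which losses matter. Kleinberg et al. (2023) therefore proposed two criteria over the class $\mathcal L$ of all proper losses with values in $[-1,1]$:
$$\mathsf{UCal}=\mathbb E\Big[\sup_{\ell\in\mathcal L}\mathrm{Reg}_\ell\Big],\qquad \mathsf{PUCal}=\sup_{\ell\in\mathcal L}\mathbb E[\mathrm{Reg}_\ell].$$
The U-calibration error $\mathsf{UCal}$ measures whether the forecasts actually issued serve all users at once. The smaller pseudo U-calibration error $\mathsf{PUCal}$ only measures whether each user is served on average.

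For $K=2$, both have optimal order $\sqrt T$ (Kleinberg et al., 2023). For general $K$, Luo et al. (2024) proved that the optimal $\mathsf{PUCal}$ is $\Theta(\sqrt{KT})$. They also bounded $\mathsf{UCal}$ against oblivious adversaries for subclasses with small uniform covers. The full class $\mathcal L$ has no finite uniform cover at small scales, and they listed the following question as open: *what is the minimax rate of $\mathsf{UCal}$ itself?*

### 1.1 Contributions and Technical Overview

Let $\mathsf U_K(T)$ be the minimax value of $\mathsf{UCal}$ against oblivious adversaries. For every fixed $K\ge4$, we prove
$$\sqrt T\Big(\frac{\log T}{\log\log T}\Big)^{\frac12-\frac1K}\ \lesssim\ \mathsf U_K(T)\ \lesssim\ \sqrt T(\log T)^{\frac12-\frac1K}(\log\log T)^5 .$$

- In Section 3.1 we prove the upper bound. By duality, we may assume that the conditional law of each outcome is known. We round these laws to $O(\log T)$ distinct forecasts, which would give error $O(\sqrt{T\log T})$. To lower the exponent, we pull the forecasts toward a perturbed running total. A loss that correlates strongly with the noise must then also give the forecaster a compensating gain.

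- In Section 3.2 we prove the lower bound, for all $K\ge3$. A rare class with rapidly growing probability forces the forecasts to reveal the current time. One proper loss can then imitate a monotone sequence of losses on the other $K-2$ dimensions. Such sequences are rich enough to overfit the noise in the outcomes.

The constants depend on $K$, and we do not optimize them. The upper bound is for oblivious adversaries and does not give an efficient algorithm. For $K=3$, we only locate the exponent of the logarithm in $[1/6,1/4]$.

### 1.2 Related Work

Frongillo et al. (2026a,b) and Dewasurendra (2026) strengthen the guarantee of Luo et al. (2024) so that it adapts to easier losses. Their bounds keep the supremum outside the expectation, and Dewasurendra (2026) notes that $\mathsf{UCal}$ remains uncontrolled.

For $K\ge3$, the general upper bounds we know of come from stronger notions of calibration and exceed $\sqrt T$ polynomially. For example, the rates of Rivkin, Okoroafor and Kim (2026) for proper calibration correspond to cumulative error $\tilde O(T^{3/5})$ when $K=3$ and $\tilde O(T^{1-1/(K-1)})$ when $K\ge4$. Roth and Shi (2024) and Rivkin et al. (2026) bound the swap regret of downstream agents. Their bounds grow with the number of actions, which is unrestricted in $\mathcal L$.

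We borrow several ideas:

- The duality step follows the minimax proof of calibration (Hart, 2022).
- Perturbed running totals and the telescoping in our analysis come from Follow-the-Perturbed-Leader (Kalai and Vempala, 2005).
- Barycentric spanners and determinant doubling are from Awerbuch and Kleinberg (2008).
- Our dyadic estimates are in the spirit of Ajtai et al. (1984).
- The lower bound uses threshold losses as in Kleinberg et al. (2023), and price increments as in Bertsekas (1988).
- Its change of measure is a sequential form of posterior-mean arguments for suprema of processes (Zadik, 2026; Pathak and Zhivotovskiy, 2026). It is also related to stochastic localization (Eldan, 2013).

## 2 Preliminaries

**Notation:** We fix $K\ge3$, set $D=K-2$, and take $T$ sufficiently large in terms of $K$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants depending only on $K$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. For nonzero $v\in\mathbb R_+^K$, we write $\bar v=v/\|v\|_1$.

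**Proper Losses:** Write $\ell_p=(\ell(p,e_1),\dots,\ell(p,e_K))$. The loss is proper if $\langle\ell_q,q\rangle\le\langle\ell_p,q\rangle$ for all $p,q\in\Delta_K$. In particular, the empirical mean $p^*=\frac1T\sum_ty_t$ is a best fixed forecast. For a given loss and outcome sequence, define
$$g(v)=\ell_{\bar v}-\ell_{p^*},\qquad \mathcal A=\{g(p):p\in\Delta_K\},\qquad F(x)=\inf_{\gamma\in\mathcal A}\langle\gamma,x\rangle\quad(x\in\mathbb R^K).$$
Then $\mathrm{Reg}_\ell=\sum_t\langle g(p_t),y_t\rangle$. The function $F$ is concave, positively homogeneous, superadditive and $O(1)$-Lipschitz. It is nonpositive because $0\in\mathcal A$, and properness gives $F(v)=\langle g(v),v\rangle$. For $\gamma\in\mathcal A$, put
$$\mathrm{gap}(\gamma,x)=\langle\gamma,x\rangle-F(x)\ge0.$$

**Problem Setting:** The forecaster knows $T$ and may randomize. An oblivious adversary fixes the outcomes without seeing the forecaster's randomness, so
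$$\mathsf U_K(T)=\inf_{\text{forecasters}}\ \max_{y_1,\dots,y_T}\mathsf{UCal}.$$
Lower bounds on $\mathsf U_K(T)$ also apply to adaptive adversaries.

## 3 Near-Optimal U-Calibration Error

### 3.1 Algorithm

**Theorem 1.** *For every fixed $K\ge4$,* $\ \mathsf U_K(T)\lesssim\sqrt T(\log T)^{\frac12-\frac1K}(\log\log T)^5$.

The adversary has finitely many pure strategies, and the payoffs are bounded. By the minimax theorem, it suffices to attain this bound in expectation for each *known* distribution on $\mathcal E^T$. We may therefore use $q_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$ when choosing $p_t$.

**Rounding.** The state of the rounding procedure is an invertible matrix $X$ with nonnegative columns $X_1,\dots,X_K$, together with a vector $Y\in\mathbb R^K_+$. We call these $K+1$ vectors the *pieces*. The procedure runs in *epochs*, during which the state is fixed.

1. In round $t$, let $c_t=X^{-1}q_t$ and $s_t=\|c_t\|_\infty$. If $s_t>8K$, output $v_t=q_t$. Otherwise, round each coordinate of $c_t/s_t$ up to a multiple of $1/(32K^2)$, call the result $\hat c_t$, and output $v_t=s_tX\hat c_t$. In both cases, $v_t=q_t+X\kappa_t$ for some $\kappa_t\ge0$.
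2. The epoch is *completed* once its values $s_t$ sum to at least $8K$. It may also be *interrupted* earlier. When it ends, let $\kappa=\sum_t\kappa_t$, replace each $X_i$ by $(1-\kappa_i)X_i$, and add $\sum_tv_t$ to $Y$.
3. If the epoch was completed, sort its rounds into $2K$ groups by the index and sign of a coordinate of $c_t$ of largest absolute value. Choose a group with $\sum s_t\ge4$, and let $i$ be its index. Move the sum of its outputs from $Y$ to column $i$, and move the former column $i$ to $Y$.

**Lemma 1.** *Every epoch has the following properties.*

*(a) The normalized outputs $\bar v_t$ take $O(1)$ distinct values.*

*(b) The pieces remain nonnegative, and their sum increases by $\sum_tq_t$.*

*(c) $|\det X|$ is multiplied by at least $2$ if the epoch is completed, and by at least $1/2$ otherwise.*

*(d) Let $H:\mathbb R^K\to\mathbb R$ be concave and positively homogeneous, and let $\Psi_H=\sum_iH(X_i)+H(Y)$. If $\langle h_t,\cdot\rangle\ge H$ with equality at $v_t$, then $\sum_t\langle h_t,q_t\rangle$ is at most the increase in $\Psi_H$.*

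The proof is in Appendix B. The forecaster uses the parameters
$$N=\lceil\log T\rceil,\quad\Lambda=\log N,\quad\varepsilon=N^{-5},\quad\vartheta=N^{-2},\quad c_0=\lceil\log_2(2/\varepsilon^K)\rceil.$$
Let $n$ be the largest power of two with $n^K\le N$, and set
$$G=\{0,\tfrac1n,\dots,\tfrac{n-1}n\}^D,\quad m=|G|=n^D,\quad\tau=\lceil T/n^K\rceil,\quad R=\sqrt{mT}.$$
These choices give
$$R\asymp nm\sqrt\tau\asymp\sqrt T(\log T)^{\frac12-\frac1K}.\tag{1}$$

---

**Algorithm 1** (Rounding with perturbed anchors). The current epoch is interrupted whenever a phase, a stage or the game ends.

**Phase I.** Run the rounding procedure from $(X,Y)=(I,0)$ for $\lceil T/N\rceil$ rounds, predicting $\bar v_t$. Let $S$ be the sum of $q_t$ over these rounds.

**Phase II.** Reset $X_i=S/K+\sqrt T e_i$ and $Y=0$. Run epochs, predicting $\bar v_t$, until the second largest singular value of $X$ is at least $N^5\sqrt T$. Call the resulting state $(X^0,Y^0)$, and let $S_0$ be the sum of its pieces. Let $B\in\mathbb R^{K\times D}$ have orthonormal columns that are orthogonal to the two leading left singular vectors of $X^0$. Define $\xi(u)=R(\sqrt K\,\mathbf 1+Bu)$, which is positive for $u\in G$.

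**Phase III.** Proceed in *stages* $j=1,2,\dots$, grouped into *blocks* of $m$ consecutive stages. At the start of each block, draw a uniformly random bijection $j\mapsto u_j$ from its stages to $G$.

- Stage $j$ runs the rounding procedure from $(\varepsilon X^{j-1},0)$. It ends after $\tau$ rounds or $2c_0$ completed epochs, whichever comes first.
- Its final state is $(X^j,Y^j)$. Put $\mu_j=\sum_{t\in\text{stage }j}q_t$ and $S_j=S_{j-1}+\mu_j$. Write $S^-$ and $S^+$ for this running total at the start and end of the block.
- Its *anchor* is $a_j=S^-+\xi(u_j)$. In each round, independently, predict $\bar v_t$ with probability $\vartheta$. Otherwise predict the normalization of $a_j+2m\tau\bar v_t$.

---

Only one perturbation $\xi(u_j)$ is used per stage, so the usual telescoping argument for perturbed leaders does not apply directly. The next lemma restores it. A *level-$s$ cube* is a half-open dyadic subcube of $[0,1)^D$ with side $2^{-s}$, where $0\le s\le\log_2n$. Two cubes of the same level are *adjacent* if they share a facet.

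**Lemma 2** (Local balancing). *Let $D\ge2$, and let $x_1,\dots,x_m\in\mathbb R^K$ sum to zero. There is a partition of $[m]$ into classes $I_s$, $0\le s\le\log_2n$, such that a uniformly random bijection $j\mapsto u_j$ onto $G$ satisfies the following with probability at least $1-N^{-8}$.*

*(a) Each level-$s$ cube contains $O(\Lambda^4)$ points $u_j$ with $j\in I_s$.*

*(b) For every $b:G\to\mathbb R^K$, there are points $u'_j\in G$ with $\sum_j\langle b(u'_j),x_j\rangle\le0$, such that for $j\in I_s$ the level-$s$ cubes of $u_j$ and $u'_j$ are equal or adjacent.*

We prove Lemma 2 in Appendix C and Theorem 1 in Appendix D. The proof of the theorem has three steps.

**Step 1:** The unanchored forecasts earn negative regret proportional to $\Gamma$, the sum of $-F$ over all recorded pieces. Any error that is a sufficiently small multiple of $\Gamma$ can then be absorbed.

**Step 2:** By Lemma 2, the conditional expected losses of the anchored forecasts telescope with an error of about $R/n^2$ per block. There are $O(n^2)$ blocks.

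**Step 3:** Up to terms already paid for, the loss vector of an anchored forecast is a supergradient of a concave function of only $D$ variables. Its values at neighboring grid points differ by $O(1/n)$ on average. This limits its correlation with the noise to about $N\sqrt\tau/n\asymp R$.

### 3.2 Lower Bound

**Theorem 2.** *For every fixed $K\ge3$,* $\ \mathsf U_K(T)\gtrsim\sqrt T\,(\log T/\log\log T)^{\frac12-\frac1K}$.

The proof is in Appendix E. It uses independent outcomes in $J\asymp\log T/\log\log T$ stages. The probability of class $K$ grows by a factor $J^9$ per stage, and the other classes are equally likely.

**Step 1:** Threshold losses force most forecasts to identify their stage and to be nearly uniform on the other classes.

**Step 2:** We offer actions indexed by a grid of spacing $J^{-1/K}$. Once an action has been selected about $T/J$ times, we replace it by a slightly more expensive action with a fresh random label. All the resulting menus fit into one proper loss.

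**Step 3:** The selected actions encode $\Omega(J)$ independent labels, however the forecasts are placed.

**Step 4:** Some choice of labels therefore has correlation of order $J^{-1/K}\sqrt{JT}$ with the noise.

### 3.3 The Gap Between PUCal and UCal

**Corollary 1.** *For every fixed $K\ge4$, the ratio of the minimax $\mathsf{UCal}$ to the minimax $\mathsf{PUCal}$ against oblivious adversaries is $(\log T)^{1/2-1/K+o(1)}$. For $K=3$, it lies between $(\log T)^{1/6-o(1)}$ and $(\log T)^{1/4+o(1)}$.*

*Proof.* The minimax $\mathsf{PUCal}$ is $\Theta(\sqrt{KT})$ for $T\ge12K$ (Luo et al., 2024, Corollary 1 and Theorem 2). Given Theorems 1 and 2, it remains to show $\mathsf U_3(T)\le\mathsf U_4(T)$. Run a four-class forecaster, and apply to its forecasts the linear map $\mathsf M$ that merges the last two coordinates. If $\ell$ is a proper three-class loss, then $\ell(\mathsf Mp,\mathsf My)$ is a proper four-class loss with the same range and the same regret. ∎

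## 4 Conclusion and Future Directions

For every fixed $K\ge4$, moving the supremum over proper losses inside the expectation costs a factor $(\log T)^{1/2-1/K}$, up to iterated logarithms. The same formula gives the known answer for $K=2$. It remains open (1) whether $1/6$ is the correct exponent for $K=3$, (2) whether adaptive adversaries can force a larger exponent, and (3) whether an efficient forecaster attains these rates.

## A Concentration Inequalities and Standard Facts

**Lemma A.1** (Bernstein's inequality without replacement; see Hoeffding, 1963, Theorem 4). *Consider $m$ numbers in $[-1,1]$, at most $M$ of them nonzero. If $Z$ is the sum of a uniformly random subset of $k$ of them, then*
$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-\frac{t^2}{2kM/m+4t/3}\Big).$$

**Lemma A.2.** *Let $\iota_t\in\{0,1\}$ be predictable, and let $\nu=\sum_{t\le T}\iota_t$. Let $Z$ be a sum of $T$ martingale differences whose $t$-th term has absolute value $O(\iota_t)$.*

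*(a) With probability at least $1-N^{-12}$, we have $|Z|\lesssim\sqrt{\nu\Lambda}$.*

*(b) For $M$ such sums with the same $\iota_t$, we have $\mathbb E\max_i|Z_i|\lesssim\sqrt{\mathbb E[\nu]\log(2M)}$.*

*Proof.* Hoeffding's lemma gives $\mathbb E\exp(\lambda Z-C\lambda^2\nu)\le1$ for every real $\lambda$. For (a), apply Markov's inequality to the $O(N)$ values $\lambda=\pm\sqrt{\Lambda/2^k}$ with $1\le2^k\le T$, and then choose $2^k\asymp\nu$. For (b), Jensen's inequality gives $\mathbb E\max_i|Z_i|\le\log(2M)/\lambda+C\lambda\mathbb E\nu$ for all $\lambda>0$. ∎

We also use three standard facts.

- Every finite subset of $\mathbb R^K$ has a *barycentric spanner*: at most $K$ members that express every member with coefficients in $[-1,1]$. A basis of maximum volume is one.
- Halfspaces cut out at most $(m+1)^{K+1}$ subsets of $m$ points in $\mathbb R^K$.
- We have $\mathrm{KL}\le\chi^2$. Also, if $\mathbb Q(E)\ge1/2$ and $\mathbb P(E)\le e^{-J}$, then $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge J/2-\log2$.

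## B Proof of Lemma 1

The vector $\hat c_t$ takes at most $(64K^2+1)^K$ values, and only the last round of an epoch can have $s_t>8K$. This proves (a).

The rounds with $s_t\le8K$ satisfy $\sum s_t\le16K$, so $0\le\kappa_i\le1/(2K)$. The new pieces are sums of the nonnegative vectors $v_t$, $(1-\kappa_i)X_i$ and $Y$, with each used exactly once. Since $\sum_tv_t=\sum_tq_t+X\kappa$, this proves (b).

Shrinking any set of columns multiplies $|\det X|$ by at least $(1-\frac1{2K})^K\ge\frac12$. Rounding preserves coordinates equal to $\pm1$. Hence, in the old basis, the inserted column has $i$-th coordinate of absolute value at least $4$. This proves (c).

For (d), note that
$$\langle h_t,q_t\rangle=H(v_t)-\sum_i\kappa_{t,i}\langle h_t,X_i\rangle\le H(v_t)-\sum_i\kappa_{t,i}H(X_i).$$
Summing over $t$ and adding the old value of $\Psi_H$ gives at most
$$\sum_tH(v_t)+\sum_iH((1-\kappa_i)X_i)+H(Y).$$
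By superadditivity, this is at most the new value of $\Psi_H$. ∎

## C Dyadic Estimates and Proof of Lemma 2

Assume $D\ge2$. Write $Q_s(u)$ for the level-$s$ cube containing $u$, and $Q\sim Q'$ for adjacency. For a function $b$ on $G$, let $b_Q$ be its average on $Q\cap G$, and let $b_G$ be its overall average.

For a concave $\varphi:\mathbb R^D\to\mathbb R$ and a cube $Q$ of side $\rho$, consider all supergradients of $\varphi$ at points within $\ell_\infty$-distance $\rho$ of $Q$. Let $\mathrm{osc}(Q)$ be the diameter of this set.

**Lemma C.1.** *Let $\varphi$ be concave and $O(1)$-Lipschitz.*

*(a) The sum of $\mathrm{osc}(Q)$ over level-$s$ cubes is $O(2^{s(D-1)})$.*

*(b) Let $Q$ have side $\rho$, let $u\in Q$, and let $\alpha\in\partial\varphi(u)$. If $\varphi(v)\le\varphi(u)+\langle\alpha',v-u\rangle+d$ for all $v$, then $\|\alpha'-\alpha\|\le\mathrm{osc}(Q)+d/\rho$.*

*Proof.* (a) Let $\rho=2^{-s}$ and $w=3D\rho$. Let $z$ be the center of $Q$, and pick $\alpha\in\partial\varphi(z)$. The function $\psi(v)=\varphi(z)+\langle\alpha,v\rangle-\varphi(z+v)$ is convex and nonnegative. On $\{\|v\|_1\le w\}$, which contains $[-3\rho,3\rho]^D$, it is therefore at most
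$$\omega_Q=\sum_i\big(\psi(we_i)+\psi(-we_i)\big)=\sum_i\big(2\varphi(z)-\varphi(z+we_i)-\varphi(z-we_i)\big).$$
So its subgradients on $[-\frac32\rho,\frac32\rho]^D$ have coordinates of absolute value at most $\omega_Q/\rho$, and $\mathrm{osc}(Q)\lesssim\omega_Q/\rho$. Along each line of centers in direction $e_i$, the $i$-th second differences telescope to $O(1)$ first differences, each of size $O(\rho)$. There are $O(\rho^{1-D})$ lines, which proves (a).

(b) For a unit vector $e$, pick $\alpha''\in\partial\varphi(u+\rho e)$. Then
$$\rho\langle\alpha'',e\rangle\le\varphi(u+\rho e)-\varphi(u)\le\rho\langle\alpha',e\rangle+d.$$
Hence $\langle\alpha-\alpha',e\rangle\le\mathrm{osc}(Q)+d/\rho$. ∎

**Lemma C.2.** *Fix a level $s$ and vectors $(x_j)_{j\in I}$ of dimension at most $K$, where $I\subseteq[m]$ and $|I|\le\lambda2^{sD}$ for some $\lambda\ge1$. Define*
$$|\beta|=\max_{j\in I}|\langle\beta,x_j\rangle|,\qquad E_k(b)=\sum_{Q\sim Q'\text{ of level }k}|b_Q-b_{Q'}|.$$
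*With probability at least $1-N^{-10}$ over the bijection, every $b$ satisfies*
$$\sum_{j\in I}\langle b_{Q_s(u_j)}-b_G,x_j\rangle\lesssim\Lambda^2\sqrt\lambda\,E_s(b).$$

*Proof.* For a cube $P$ of level $k\le s$, let $Z_P=\sum_{j\in I}(\mathbb 1[u_j\in P]-2^{-kD})x_j$. Expand the $x_j$ in a barycentric spanner, and apply Lemma A.1 to each coefficient of each $Z_P$. There are $O(N)$ such coefficients. With the stated probability, for all $P$ and $\beta$,
$$|\langle\beta,Z_P\rangle|\lesssim\Lambda\sqrt{\lambda2^{(s-k)D}}\,|\beta|.$$
Let $\hat P$ be the parent of $P$. The differences $b_P-b_{\hat P}$ sum to zero on each level, so the sum in the lemma equals
$$\sum_{k=1}^s\ \sum_{P\text{ of level }k}\langle b_P-b_{\hat P},Z_P\rangle.$$
Any two siblings are joined by at most $D$ adjacencies among siblings. Hence $\sum_P|b_P-b_{\hat P}|\lesssim E_k(b)$.

The difference between two adjacent level-$k$ averages is an average over $2^{(s-k)D}$ straight paths of level-$s$ cubes. Each level-$s$ adjacency lies on at most $2^{s-k}$ of all these paths. Thus $E_k(b)\le2^{-(s-k)(D-1)}E_s(b)$.

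Level $k$ therefore contributes $O(\Lambda\sqrt\lambda\,2^{(s-k)(1-D/2)}E_s(b))$. The claim follows from $D\ge2$ and $s\lesssim\Lambda$. ∎

**Proof of Lemma 2.** Let $L=\lceil C_1\Lambda^4\rceil$ for a large constant $C_1$. Repeatedly remove a barycentric spanner of the remaining vectors, padded with other remaining vectors to size $K$ when possible. Call each removed set a *layer*. For $s=0,1,\dots$, let $I_s$ consist of the next $L2^{sD}$ layers, or all that remain. If $s\ge1$ and $I_s\ne\emptyset$, then $L2^{(s-1)D}\le m$, so $s\le\log_2n$.

By Lemmas A.1 and C.2 and a union bound, the following all hold with probability at least $1-N^{-8}$:

- Property (a).
- The conclusion of Lemma C.2 for each nonempty $I_s$, with $\lambda=KL$. Denote its seminorm by $|\cdot|_s$, and use this seminorm in $E_s$.
- Every subset of $I_s$ that is cut out by a halfspace and has at least $L2^{sD}/2$ members has at least $L/4$ members assigned to each level-$s$ cube.

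Fix $b$. For $j$ in the last nonempty class $I_s$, put $Q(j)=Q_s(u_j)$ and $\eta_j=0$. Every other $j$ lies in some $I_{s-1}$ with $I_s\neq\emptyset$. For such $j$, let $P=Q_{s-1}(u_j)$. Choose $Q(j)$ to minimize $\langle b_Q,x_j\rangle$ among the children $Q$ of $P$ and of the cubes adjacent to $P$, and define the gain
$$\eta_j=\langle b_P-b_{Q(j)},x_j\rangle\ge0.$$
For every $j$, pick $u'_j\in Q(j)\cap G$ with $\langle b(u_j'),x_j\rangle\le\langle b_{Q(j)},x_j\rangle$. Since $\sum_jx_j=0$, Lemma C.2 gives
$$\sum_j\langle b(u'_j),x_j\rangle\le\sum_{s\ge1:\,I_s\ne\emptyset}\Big(O(\Lambda^2\sqrt L)\,E_s(b)-\sum_{j\in I_{s-1}}\eta_j\Big).\tag{2}$$

To bound the gains, consider adjacent level-$s$ cubes $Q,Q'$, and let $\beta=b_Q-b_{Q'}$. Each layer of $I_{s-1}$ spans $I_s$ with coefficients in $[-1,1]$. It therefore contains an index $j$ with $|\langle\beta,x_j\rangle|\ge|\beta|_s/K$. After exchanging $Q$ and $Q'$ if necessary, at least $L2^{(s-1)D}/2$ indices in $I_{s-1}$ satisfy $\langle\beta,x_j\rangle\ge|\beta|_s/K$. At least $L/4$ of them are assigned to the parent $P$ of $Q$.

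For each of these, $\langle b_P-b_{Q'},x_j\rangle\le\eta_j$. Also $\langle b_Q-b_P,x_j\rangle\le(2^D-1)\eta_j$, because $b_P$ is the average over its children. Hence $\eta_j\ge2^{-D}|\beta|_s/K$.

Each $P$ arises from $O(1)$ adjacent pairs, so $\sum_{j\in I_{s-1}}\eta_j\gtrsim L\,E_s(b)$. The implied constants here and in (2) do not depend on $C_1$. For large $C_1$, every term of (2) is nonpositive. ∎

## D Proof of Theorem 1

All inequalities involving the loss below hold simultaneously for every $\ell\in\mathcal L$. The exceptional events do not depend on $\ell$.

**Counting epochs.** The pieces always have norm $O(T)$, so $|\det X|\lesssim T^K$. By Lemma 1(c), Phase I has $O(N)$ epochs.

Phase II starts with
$$\det X=T^{K/2}\Big(1+\frac{\|S\|_1}{K\sqrt T}\Big)\ge \frac{T^{(K+1)/2}}{KN}.$$
Until it stops, $|\det X|\lesssim T(N^5\sqrt T)^{K-1}$. It therefore has $O(\Lambda)$ epochs.

A stage of Phase III changes $\log_2|\det X|$ by at least $-c_0$, and by at least $+c_0$ if it completes $2c_0$ epochs. At most $n^K+1$ stages end for another reason. Since $|\det X^0|\ge1$, there are $O(N)$ stages and $O(n^2)$ blocks. We complete the last block with stages that contain no rounds.

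An *atom* is a maximal set of rounds in one epoch with the same $\bar v_t$. Each stage has $O(\Lambda)$ atoms. We number the atoms of each phase in order of appearance, so membership of round $t$ in a given atom is predictable.

### Step 1: Unanchored forecasts

Let $\Gamma_j=-\sum_iF(X_i^j)-F(Y^j)\ge0$, and let $\Gamma=\sum_{j\ge0}\Gamma_j$. Apply Lemma 1(d) with $H=F$. In Phase I, $\sum_t\langle g(v_t),q_t\rangle\le F(S)+O(1)$. Phase II starts with $\Psi_F\ge F(S)-O(\sqrt T)$. Thus
$$\sum_{\text{Phases I, II}}\langle g(v_t),q_t\rangle\le-\Gamma_0+O(\sqrt T).\tag{3}$$
Replacing $q_t$ by $y_t$ costs at most a constant times $\sum_A\|\sum_{t\in A}(y_t-q_t)\|$, summed over atoms $A$. By orthogonality of martingale differences and Cauchy–Schwarz, its expectation is $O(\sqrt{N\cdot T/N}+\sqrt{\Lambda T})$. If the game ends in Phase II, the same argument applies with $\Gamma_0$ replaced by $0$, and there are no further terms.

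In Phase III, Lemma 1(d) gives
$$\sum_{\text{Phase III}}\langle g(v_t),q_t\rangle\le\sum_{j\ge1}(\varepsilon\Gamma_{j-1}-\Gamma_j)\le\Gamma_0-(1-\varepsilon)\Gamma.\tag{4}$$

From now on, sums over rounds and atoms refer to Phase III. Let $\chi_t$ indicate an unanchored forecast. For $t$ in stage $j$, put
$$g_t=g(a_j+2m\tau\bar v_t),\qquad d_t=\mathrm{gap}(g_t,a_j).$$
Both are constant on each atom $A$, with values $g_A$ and $d_A$. Define
$$W_A=\sum_{t\in A}\big((1-\chi_t)y_t-(1-\vartheta)q_t\big),\qquad W'_A=\sum_{t\in A}(\chi_ty_t-\vartheta q_t).$$
The contribution of Phase III to the regret is
$$\vartheta\sum_t\langle g(v_t),q_t\rangle+(1-\vartheta)\sum_t\langle g_t,q_t\rangle+\sum_A\langle g_A,W_A\rangle+O\Big(\sum_A\|W'_A\|\Big).\tag{5}$$
The last term has expectation $O(\sqrt{N\Lambda\cdot\vartheta T})=O(\sqrt T)$.

By Lemma 1(b), $\mu_j=\sum_iX_i^j+Y^j-\varepsilon\sum_iX_i^{j-1}$. Hence $S_j$ is a combination of all pieces of the states $0,\dots,j$, with coefficients in $\{1-\varepsilon,1\}$. Summing over these pieces $Z$, we obtain
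$$\sum_Z\mathrm{gap}(\gamma,Z)\le2\big(\langle\gamma,S_j\rangle+\Gamma\big)\qquad\text{for all }\gamma\in\mathcal A.\tag{6}$$

### Step 2: Conditional expected loss of anchored forecasts

Fix a stage $j$, with $\tau_j\le\tau$ rounds. Define the linear map $\mathsf Lx=x+\langle\mathbf 1,x\rangle a_j/(2m\tau)$. Lemma 1(d) applies with $H=F\circ\mathsf L$ and $h_t=\mathsf L^\top g_t$, and
$$\langle h_t,q_t\rangle=\langle g_t,q_t\rangle+\frac{F(a_j)+d_t}{2m\tau}.$$
Let $Z_0=\varepsilon\sum_iX_i^{j-1}$ and $\theta=\langle\mathbf 1,Z_0\rangle/(2m\tau)$. Then $\theta\lesssim\varepsilon N/m$, so $\theta\le1/(2m)$. By superadditivity, $\Psi_H$ starts the stage at no less than $\varepsilon\sum_iF(X_i^{j-1})+\theta F(a_j)$. For any $\gamma\in\mathcal A$, it ends at no more than $\langle\gamma,\mathsf L(\mu_j+Z_0)\rangle$. Since $\tau_j/(2m\tau)+\theta\le1/m$,
$$\sum_{t\in\text{stage }j}\Big(\langle g_t,q_t\rangle+\frac{d_t}{2m\tau}\Big)\le\langle\gamma,\mu_j\rangle+\frac{\mathrm{gap}(\gamma,a_j)}m+\varepsilon\sum_i\mathrm{gap}(\gamma,X_i^{j-1}).\tag{7}$$

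Within a block, the vectors $x_j=m\mu_j-(S^+-S^-)$ sum to zero. The first two terms on the right of (7) equal
$$\frac1m\Big[\langle\gamma,x_j\rangle+\mathrm{gap}\big(\gamma,S^++\xi(u_j)\big)+F\big(S^++\xi(u_j)\big)-F\big(S^-+\xi(u_j)\big)\Big].\tag{8}$$
The $x_j$ are functions of the outcomes alone, so they are independent of the bijections. This is where obliviousness is used. Apply Lemma 2 with $b(u)=g(S^++\xi(u))$, and take $\gamma=b(u_j')$ in stage $j$. The terms $\langle\gamma,x_j\rangle$ then have nonpositive sum.

To bound the gaps in (8), let $\varphi(u)=F(S^++\xi(u))/R$. This function is concave and $O(1)$-Lipschitz, and $B^\top b(u)\in\partial\varphi(u)$ for $u\in G$. For $j\in I_s$,
$$\mathrm{gap}\big(b(u'_j),S^++\xi(u_j)\big)\le R\big\langle B^\top(b(u'_j)-b(u_j)),u_j-u_j'\big\rangle\lesssim R\,2^{-s}\,\mathrm{osc}(Q_s(u_j)).$$
By Lemma 2(a) and Lemma C.1(a), the sum over the block is
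$$O\Big(R\Lambda^4\sum_s2^{s(D-2)}\Big)=O(R\Lambda^5m/n^2).$$
If the event of Lemma 2 fails, take $\gamma=b(0)$ throughout the block. The terms $\langle\gamma,x_j\rangle$ sum to zero and each gap is $O(R)$, so the block costs an extra $O(R)$. Let $\nu_0$ be the number of such blocks. Then $\mathbb E\nu_0\le1$.

In both cases $\langle\gamma,S^+\rangle\le O(R)$, because $F\le0$. By (6), the last term of (7) is therefore $O(\varepsilon(R+\Gamma))$.

Every block uses each grid point once, so the remaining terms of (8) telescope across blocks. Their sum is at most $-F(S_0)+O(R)\le\Gamma_0+O(R)$. We conclude that
$$\sum_t\langle g_t,q_t\rangle\le\Gamma_0-\sum_t\frac{d_t}{2m\tau}+O\big(\Lambda^5R+\nu_0R+N^{-4}\Gamma\big).\tag{9}$$

### Step 3: Noise of anchored forecasts

Let $W_j$ be the sum of $W_A$ over the atoms of stage $j$. With probability $1-O(N^{-8})$, the following hold for a suitable constant $C$:

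- Every atom satisfies $\|W_A\|\le C\sqrt{|A|\Lambda}$. Consequently $\|W_j\|\lesssim\Lambda\sqrt\tau$ and $\sum_A\|W_A\|\le N\sqrt T$.
- Every block satisfies $\|\sum_jW_j\|\le C\sqrt{m\tau\Lambda}$.
- In every block, the conclusion of Lemma C.2 holds for the vectors $B^\top W_j$, with $s=\log_2n$ and $\lambda=1$.

The first two items follow from Lemma A.2(a). For the third, condition on the outcomes and the coins $\chi_t$, which determine the $W_j$ and are independent of the bijections.

Since $\mathbb E(\sum_A\|W_A\|)^2\lesssim N\Lambda T$, Cauchy–Schwarz shows that the failure event contributes $O(\sqrt T)$ to $\mathbb E\sum_A\|W_A\|$. We now work on the good event.

In a given block, take $\varphi(u)=F(S^-+\xi(u))/R$ and $\alpha(u)=B^\top g(S^-+\xi(u))\in\partial\varphi(u)$. Lemmas C.2 and C.1(a) give
$$\sum_{j\in\text{block}}\langle\alpha(u_j),B^\top W_j\rangle\lesssim\sqrt{m\tau\Lambda}+\Lambda^2\cdot\Lambda\sqrt\tau\cdot\frac mn.$$
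By (1) and $m\ge n^2$, the total over all blocks is $O(\Lambda^3R)$.

It remains to bound $r_A=\langle g_A-B\alpha(u_j),W_A\rangle$ for each atom $A$ of each stage $j$. Let $\rho_A$ be the smallest number of the form $2^k/n$, with $k\ge0$ an integer, such that
$$\frac{C\sqrt{|A|\Lambda}}{R\rho_A}\le\frac{|A|}{8m\tau}.\tag{10}$$
By (1) and $|A|\le\tau$, we have $\rho_A\lesssim n^{-1}\sqrt{\Lambda\tau/|A|}$. Thus $\rho_A\|W_A\|\lesssim\Lambda\sqrt\tau/n$. If $\rho_A>1$, then $r_A\lesssim\Lambda\sqrt\tau/n$, and these atoms contribute $O(\Lambda^2R)$ in total.

Otherwise, let $Q_A$ be the cube of side $\rho_A$ containing $u_j$. For every $u$,
$$\varphi(u)\le\varphi(u_j)+\langle B^\top g_A,u-u_j\rangle+d_A/R.$$
Lemma C.1(b) then gives
$$\|B^\top g_A-\alpha(u_j)\|\le\mathrm{osc}(Q_A)+\frac{d_A}{R\rho_A}.$$
For the two remaining directions, note that $\langle g_A,S^-\rangle\le d_A+O(R)$. By (6), $\sum_i|\langle g_A,X_i^0\rangle|\lesssim d_A+R+\Gamma$. The stopping rule of Phase II now yields
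$$\|(I-BB^\top)g_A\|\lesssim\frac{d_A+R+\Gamma}{N^5\sqrt T}.$$
Since $R\rho_A\le\sqrt{NT}$, the coefficient of $d_A$ in this bound is at most $1/(R\rho_A)$. Combining the last two displays with (10),
$$r_A\le\frac{|A|d_A}{4m\tau}+O\Big(\frac{\Lambda\sqrt\tau}n\cdot\frac{\mathrm{osc}(Q_A)}{\rho_A}+\frac{\|W_A\|(R+\Gamma)}{N^5\sqrt T}\Big).$$
For each block and level $s$, Lemma C.1(a) gives $\sum_j2^s\,\mathrm{osc}(Q_s(u_j))\lesssim m$. There are $O(\Lambda)$ levels, $O(\Lambda)$ atoms per stage and $O(n^2)$ blocks. Using (1) once more,
$$\sum_A\langle g_A,W_A\rangle\le\sum_t\frac{d_t}{4m\tau}+O\big(\Lambda^3R+N^{-4}\Gamma\big).\tag{11}$$
On the failure event, (11) holds trivially after adding $O(\sum_A\|W_A\|)$ to the right side.

**Combining the steps.** Substitute (4), (9) and (11) into (5), and add (3).

- The coefficient of $\Gamma_0$ is $-1+\vartheta+(1-\vartheta)=0$.
- The coefficient of $\sum_td_t$ is nonpositive.
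- The coefficient of $\Gamma$ is $-N^{-2}(1-\varepsilon)+O(N^{-4})$, which is negative.

The remaining terms do not depend on $\ell$ and have expectation $O(\Lambda^5R)$. By (1), this proves Theorem 1. ∎

## E Proof of Theorem 2

The parameters in this appendix are separate from those of Algorithm 1. Let $n$ be the largest integer for which $J=n^K$ satisfies $J^{9J}\le T^{1/4}$. Then $J\asymp\log T/\log\log T$. Set
$$\tau=\lceil T/J\rceil,\qquad M=J^3,\qquad\pi_j=M^{-3(J-j+1)}\ge T^{-1/4}\quad(1\le j\le J).$$
Split time into $J$ consecutive stages of at most $\tau$ rounds. In stage $j$, draw $y_t$ independently from the law $q_t$ that gives probability $\pi_j$ to class $K$ and is uniform on the other classes.

Define $z(p)=(p_i-p_{K-1})_{i\le D}$. Then $z(y_t)$ has mean zero and covariance
$$\Sigma_t=\frac{1-\pi_j}{K-1}(I+\mathbf 1\mathbf 1^\top)\succeq\frac I{2K}.$$

Fix a forecaster, and let $U$ be the maximum of $\sqrt T$ and its worst-case $\mathsf{UCal}$. We will show that
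$$U\gtrsim\sqrt{JT}/n=\sqrt T\,J^{\frac12-\frac1K}.$$
This suffices because $J^{1/2-1/K}\to\infty$. We may assume $U\le\sqrt{JT}$. Put $r=64DU/T$.

### Step 1: Locating the forecasts

Let $\lambda:\Delta_K\to[-2,2]$ be affine. The loss $-\frac12\mathbb 1[\lambda(p)>0]\lambda(y)$ belongs to $\mathcal L$, and its best fixed forecast has nonpositive total loss. Hence, for independent outcomes with any laws $q_t$,
$$\mathbb E\sum_t\mathbb 1[\lambda(p_t)>0]\,(-\lambda(q_t))\le2U.\tag{12}$$
We apply this inequality in three ways.

- Take $\lambda(p)=\pm z_i(p)-r$. The expected number of rounds with $\|z(p_t)\|_\infty>r$ is at most $4DU/r=T/16$.
- Take $\lambda(p)=\pi_j/M-p_K$. Then $-\lambda(q_t)\ge\pi_j/2$ in stage $j$, and $-\lambda(q_t)\ge-\pi_j/M$ elsewhere. The expected number of rounds of stage $j$ with $p_{t,K}<\pi_j/M$ is at most $4U/\pi_j+2T/M$.
- Take $\lambda(p)=p_K-M\pi_j$, and apply (12) to the process that keeps the law of stage $j$ until time $T$. This change does not affect the forecasts through stage $j$, and it gives $-\lambda(q_t)\ge\pi_j$ in every round. The expected number of rounds of stage $j$ with $p_{t,K}>M\pi_j$ is at most $2U/\pi_j$.

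Call a round of stage $j$ *timely* if $\pi_j/M\le p_{t,K}\le M\pi_j$. Call it *regular* if, in addition, $\|z(p_t)\|_\infty\le r$. Since $U/\pi_j\le T/M$, the bounds above and Markov's inequality give
$$\mathbb E\,\#\{\text{untimely rounds}\}\lesssim T/J^2,\qquad\Pr(\text{at least }T/2\text{ rounds are regular})\ge3/4.\tag{13}$$

### Step 2: Constructing the loss

Let $B$ be a large integer depending only on $K$. A *label* is a number $\sigma\in\{0,\frac1{2B},\dots,\frac{B-1}{2B}\}$. For $v\in\mathbb R$ and $k=\lfloor nv\rfloor$, define
$$s_\sigma(v)=\begin{cases}2,&k<-n,\\ (\sigma(-1)^k-k)/n,&|k|\le n,\\ -2,&k>n,\end{cases}\qquad\psi_\sigma(v)=\int_0^vs_\sigma(v')\,dv'.$$
The function $s_\sigma$ is nonincreasing, so $\psi_\sigma$ is concave with supergradient $s_\sigma$. Because the signs $(-1)^k$ alternate, $\|\psi_\sigma-\psi_{\sigma'}\|_\infty\le n^{-2}$ for any two labels.

**The auction.** Let $G=\{0,\frac1n,\dots,\frac{n-1}n\}^D$. An *offer* is a pair $(a,k)$ with $a\in G$ and $k\in\{0,\dots,(D+3)n^2\}$. There are at most $(D+4)J$ offers. Let $\omega$ assign them independent uniform labels $\sigma_{a,k}$. At a point $\zeta\in\mathbb R^D$, the offer $(a,k)$ has
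$$\text{cost}\quad\langle a,\zeta\rangle+\psi_{\sigma_{a,k}}(\zeta_1)+k/n^2\qquad\text{and slope}\quad a+s_{\sigma_{a,k}}(\zeta_1)e_1.$$

A *menu* contains one labeled offer for each $a\in G$. Its *winner* at $\zeta$ is its cheapest offer there, with ties broken in a fixed order. The menu of stage $1$ consists of the offers $(a,0)$. The winner of round $t$ is the winner of the current menu at $z(p_t)/r$. At the end of each stage, every current offer $(a,k)$ that has won at least $\tau$ regular rounds in total is replaced by $(a,k+1)$.

Each offer wins at most $2\tau$ regular rounds, and there are at most $T/\tau\le J$ replacements. Thus some current offer always has $k\le J/|G|=n^2$. Comparing costs with that offer shows that the winner of a regular round has $k\le(D+2)n^2$. So a replacement is always available.

Let $f_j(\zeta)$ be the minimum cost in the menu of stage $j$. These functions are concave and $O(1)$-Lipschitz. A replacement never lowers a cost, so
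$$f_1\le\dots\le f_J\le f_1+D+4,\qquad0\le f_j(0)\le1.$$

**The loss.** Define
$$\Phi(p)=r\min_{i\le J}\Big\{f_i\Big(\frac{z(p)}r\Big)+\frac iJ+\frac{p_K}{JM\pi_i}\Big\}.$$
Given $p$, let $i$ be the first minimizing index, and let $w(p)$ be the slope of the winner of menu $i$ at $z(p)/r$. Put
$$\ell(p,y)=\Phi(p)+\langle w(p),z(y)-z(p)\rangle+\frac{r(y_K-p_K)}{JM\pi_i}.$$
As an affine function of $y\in\Delta_K$, this dominates $\Phi$ and equals it at $p$. Hence $\ell$ is proper. It is bounded by a constant because $r\le\pi_1$, so a fixed positive multiple of $\ell$ belongs to $\mathcal L$. Concavity of $f_i$ also gives
$$\ell(p,y)\ge rf_i(0)+\langle w(p),z(y)\rangle\ge\langle w(p),z(y)\rangle.\tag{14}$$

In a timely round of stage $j$, the minimizing index is $j$. Every $i>j$ is excluded because $f_i\ge f_j$ and $0<p_{t,K}/(JM\pi_j)\le1/J$. Every $i<j$ is excluded because $p_{t,K}/(JM\pi_i)\ge M/J=J^2$, while $f_j-f_i\le D+4$.

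Let $w_t(\omega)$ be the slope of the winner of round $t$ if the round is timely, and zero otherwise. It is determined by $\omega$ and $p_1,\dots,p_t$, and it equals $w(p_t)$ in timely rounds.

**Error terms.** The loss is specified by its $J$ menus. It therefore belongs to a fixed finite family whose size has logarithm $O(Jn^D\log n)=O(J^2)$. By Lemma A.2(b) and (13), the maximum over this family of $|\sum_{t\text{ untimely}}\langle w(p_t),z(y_t)\rangle|$ has expectation $O(\sqrt T)$.

The benchmark satisfies
$$T\Phi(p^*)\le O\Big(\Big\|\sum_tz(y_t)\Big\|\Big)+rT\,(2+p_K^*/\pi_J),$$
and the right side has expectation $O(\sqrt T+rT)=O(U)$. Together with (14), these bounds give, for every $\omega$,
$$\sum_t\langle w_t(\omega),z(y_t)\rangle\le C\sup_{\ell'\in\mathcal L}\mathrm{Reg}_{\ell'}+Z,\tag{15}$$
where $C$ is a constant, $Z$ does not depend on $\omega$, and $\mathbb EZ\lesssim U$.

### Step 3: The slopes are hard to guess

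Let $\delta=T/(44(4Bn)^2)$.

**Lemma E.1.** *For sufficiently large $B$, the following holds. Fix any forecasts with at least $T/2$ regular rounds, and any vectors $w_1^*,\dots,w_T^*$. Then*
$$\Pr_\omega\Big(\sum_t\|w_t(\omega)-w_t^*\|^2\le\delta\Big)\le e^{-J}.$$

*Proof.* In a regular round, the slopes belonging to distinct pairs $(a,\sigma)$ are at least $1/(2Bn)$ apart. Let $(a_t^*,\sigma_t^*)$ be a pair whose slope is nearest to $w_t^*$. Say that the round is *matched* if its winner has this grid point and label. On the event in the lemma, at most $T/44$ regular rounds are unmatched.

For each $a$, list the regular rounds with $a_t^*=a$ in time order. Cut the list into segments of length $h=\lfloor\tau/10\rfloor$, discarding the remainder. These segments do not depend on $\omega$. Their total number is at most $11J$ and at least $T/(2h)-n^D\ge4J$.

On the event in the lemma, at most $J$ segments contain $h/4$ or more unmatched rounds. At most $J$ segments have matched rounds won by two different offers, since each such segment spans its own replacement. Each of the remaining segments, of which there are at least $2J$, is *owned* by a single offer that wins at least $3h/4$ matched rounds in it. The owner's label is the majority value of $\sigma_t^*$ on the segment.

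An offer owns at most $2\tau/(3h/4)\le30$ segments, so there are at least $J/15$ owners. Select one segment for each owner. Order the owners by $(a,k)$, and order the selected segments by $a$ and then by time. The correspondence between them preserves order. Thus the set of owners and the set of selected segments determine every owner's label.

There are at most $2^{(D+4)J}\cdot2^{11J}$ choices of these two sets. Each choice prescribes at least $J/15$ independent labels. The probability is therefore at most $2^{(D+15)J}B^{-J/15}$, which is at most $e^{-J}$ for large $B$. ∎

### Step 4: Correlating the labels with the noise

Let $\mathcal F_t$ be generated by the forecaster's random seed and $y_1,\dots,y_t$. Let $\mathbb P$ be the law under which $\omega$ is independent of the game. Set $\beta=\sqrt{J/\delta}$, which tends to zero as $T\to\infty$.

We define a second law $\mathbb Q$ recursively. Draw $\omega$ and the seed independently, as before. In round $t$, put $\hat w_t=\mathbb E_{\mathbb Q}[w_t(\omega)\mid\mathcal F_{t-1}]$, and let
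$$\mathbb Q(y_t=y\mid\omega,\mathcal F_{t-1})=q_t(y)\big(1+\beta\langle w_t-\hat w_t,z(y)\rangle\big).$$
These numbers form a distribution because $z$ has mean zero under $q_t$, the slopes are bounded, and $\beta$ is small. Averaging over $\omega$ given $\mathcal F_{t-1}$ returns $q_t(y)$. Hence the seed and the outcomes have the same joint law under $\mathbb Q$ as under $\mathbb P$.

Let $V=\mathbb E_{\mathbb Q}\sum_t\langle w_t-\hat w_t,\Sigma_t(w_t-\hat w_t)\rangle$. Since $w_t-\hat w_t$ has mean zero given $\mathcal F_{t-1}$,
$$\mathbb E_{\mathbb Q}\sum_t\langle w_t,z(y_t)\rangle=\beta V.$$
The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\beta^2V$.

We claim that $V\gtrsim\delta$. This is immediate if $\mathbb E_{\mathbb Q}\sum_t\|w_t-\hat w_t\|^2\ge\delta/4$. Otherwise, let $E$ be the event that at least $T/2$ rounds are regular and $\sum_t\|w_t-\hat w_t\|^2\le\delta$. Markov's inequality and (13) give $\mathbb Q(E)\ge1/2$. The forecasts and the vectors $\hat w_t$ are $\mathcal F_T$-measurable, so Lemma E.1 gives $\mathbb P(E)\le e^{-J}$. Therefore $\beta^2V\ge J/2-\log2$, which proves the claim.

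Finally, take expectations of (15) under $\mathbb Q$. Its right side depends only on the seed and the outcomes, so it has expectation $O(U)$. Thus
$$U\gtrsim\beta V\gtrsim\sqrt{J\delta}\asymp\frac{\sqrt{JT}}n\asymp\sqrt T\Big(\frac{\log T}{\log\log T}\Big)^{\frac12-\frac1K}.\qquad∎$$
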